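# The Alternatives Detected by Topology-Driven Goodness-of-Fit Tests in Arbitrary Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TopoTest compares the Euler characteristic curve of a sample in $\mathbb R^d$ with its expectation under the null hypothesis. The large-sample limit of this curve is known to depend only on the excess mass of the density. We show that the test nevertheless detects much more, and for a smooth null density we determine exactly the bounded densities against which it is consistent. The answer involves $\lceil d/4\rceil$ families of differential invariants, of which the excess mass is the first, and one regularity condition. In particular, the test for standard normality is consistent against all bounded densities other than translates of the null if and only if $d\ge5$. For the uniform distribution on a ball the threshold is $d\geq 3$.

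## 1 Introduction

In the one-sample goodness-of-fit problem, independent points $X_1,\dots,X_n$ are drawn from an unknown density $g$ on $\mathbb R^d$, and one has to decide whether $g$ equals a given density $f$. The first question about a test is against which $g$ its power tends to one. For the Kolmogorov–Smirnov test, this happens for every $g\ne f$.

Dłotko, Hellmer, Stettner and Topolnicki [1] introduced the TopoTest, which is based on the Euler characteristic curve (ECC) of the sample. The ECC is invariant under isometries, so at best the test is consistent against every $g$ that is not an isometric copy of $f$. They left open how far it falls short of this. The existing limit theory suggests that it falls far short. After division by $n$, the ECC converges to a curve that depends only on the volumes of the superlevel sets of $g$, and not on their shapes [2, 3].

The test, however, does not compare limits. It compares the observed curve with the exact finite-sample mean, at resolution $\sqrt n$. For a smooth density this mean has corrections of order $n^{1-2j/d}$, and those with $j<d/4$ exceed the noise. We show that these corrections, together with the roughness of $g$, account for everything the test can detect. From dimension five on, they suffice to single out the standard normal distribution.

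The rest of this section fixes notation and reviews related work. Section 2 states and proves the characterization. Section 3 applies it to standard null distributions, and Section 4 discusses its scope.

### 1.1 Background

#### Tools from Computational Topology

Let $\rho(x_1,\dots,x_k)$ be the radius of the smallest closed ball containing $x_1,\dots,x_k$. The Čech complex of a finite set at scale $r$ consists of its nonempty subsets with $\rho\le r$. As in [1], the sample is magnified by $n^{1/d}$ and the scale ranges over a fixed interval $[0,T]$, with $0<T<\infty$. Put
$$\varepsilon=n^{-1/d},\qquad \rho_\sigma=\varepsilon^{-1}\rho(X_i:i\in\sigma).$$
The ECC of the sample is
$$\chi_n(t)=\sum_{\emptyset\ne\sigma\subseteq\{1,\dots,n\}}(-1)^{|\sigma|-1}\,\mathbf 1\{\rho_\sigma\le t\},\qquad t\in[0,T].$$
The supremum norm on $[0,T]$ is written $\|\cdot\|$.

#### Densities and Their Regularity

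Throughout, *density* means a bounded probability density on $\mathbb R^d$. Nothing is assumed about its support. The *excess mass* of $g$ is the function $s\mapsto\int_{\{g\ge s\}}g$. It encodes the law of the bounded variable $g(X)$, where $X\sim g$. Hence two densities have the same excess mass exactly when $\int f^k=\int g^k$ for all $k\geq2$, or equivalently when their superlevel sets have the same volumes.

Let $H^j$ be the $L^2$-Sobolev space of order $j$, and let $\hat g$ be the unitary Fourier transform. For $g\in H^j$ set
$$\omega_j(g,r)=\int|\hat g(\xi)|^2\min\{|r\xi|^{2j},|r\xi|^{2j+2}\}\,d\xi .$$
This is nondecreasing in $r$, and $\omega_j(g,ar)\le a^{2j+2}\omega_j(g,r)$ for $a\ge1$. As $r\downarrow0$, dominated and monotone convergence give
$$r^{-2j}\omega_j(g,r)\to0,\qquad r^{-2j-2}\omega_j(g,r)\uparrow\int|\xi|^{2j+2}|\hat g|^2 . \tag{1}$$
The last integral is finite if and only if $g\in H^{j+1}$.

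Constants $c,C>0$ may change from line to line. They never depend on the sample size $n$ or on the number $k$ of vertices of a simplex. Factors polynomial in $k$ are absorbed into $C^k$.

### 1.2 Previous Work

Vishwanath, Fukumizu, Kuriki and Sriperumbudur [2] showed that densities with equal excess mass have the same limiting Betti numbers. Fleckenstein and Hellmer [3] proved that, conversely, the limiting mean ECC determines the excess mass of a bounded density. They name the question of which alternatives the TopoTest detects as a main motivation. Their theorem is the closest earlier result, and it is the order-zero case of what follows.

Functional central limit theorems for the ECC are due to Thomas and Owada [4] and to Krebs, Roycraft and Polonik [5]. The latter theorem, on which [1] relies, concerns densities on the unit cube that are uniform limits of blockwise constant ones. We need a version for all bounded densities that also identifies the support of the limit, and we prove it by the standard method of cumulants.

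Several ideas used below come from other subjects.

- Bias expansions in powers of $n^{-2/d}$ are known for nearest-neighbour entropy estimators [6, 7]. There the terms larger than $n^{-1/2}$ are an obstacle, whereas here they are the signal.
- Deducing Sobolev regularity from the small-scale behaviour of a nonlocal functional goes back to Bourgain, Brezis and Mironescu [8]. Our induction on the order of regularity parallels the theorem of Smith and Zworski [9] on heat traces of bounded potentials.
- Vasicek's entropy test [10] also rests on an extremal property of the normal law.

### 1.3 Our Contributions

Theorem 2.2 gives a necessary and sufficient condition for consistency of the TopoTest in every dimension. The null is assumed smooth, and the alternative is an arbitrary density. The main technical step is Lemma 2.6, a Taylor estimate for $k$-point correlations in which the remainder for every $k$ is controlled by the remainder for $k=2$. The latter has a sign, and this prevents cancellation in the alternating sum defining the ECC.

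Three consequences follow.

1. For the standard normal null, and other spherically symmetric decreasing nulls, the test detects every density that is not a translate of the null if and only if $d\ge5$ (Theorem 3.1). After noise is added to the data, it detects every probability distribution that is not a translate of the standard normal, in every dimension (Corollary 3.2).
2. For the uniform distribution on a ball, the corresponding threshold is $d\ge3$ (Theorem 3.3).
3. Among normal distributions, the test detects exactly the determinant and the first $\lceil d/4\rceil-1$ power sums of the eigenvalues of the inverse covariance matrix (Theorem 3.4).

## 2 Method

### 2.1 One-sample test

Fix a null density $f$ and a level $\alpha\in(0,1)$. The test statistic of [1] is
$$\Delta_n=n^{-1/2}\|\chi_n-\mathbb E_f\chi_n\|.$$
Let $q_n$ be the smallest number with $\mathbb P_f(\Delta_n>q_n)\le\alpha$. The power against $g$ is $\pi_n(g)=\mathbb P_g(\Delta_n>q_n)$. The test is *consistent against* $g$ if $\pi_n(g)\to1$.

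For $k\ge2$ and $y=(y_2,\dots,y_k)\in(\mathbb R^d)^{k-1}$, put $y_1=0$ and
$$\Gamma^g_k(y)=\int\prod_{i=1}^kg(x+y_i)\,dx,\qquad K_k=\{y:\rho(y_1,\dots,y_k)\le1\}.$$
The set $K_k$ is invariant under simultaneous orthogonal transformations of the $y_i$, and in particular $K_k=-K_k$. On $K_k$ we have $|y_i|\le2$, so $0<|K_k|\le C^k$. If $g\in H^j$, then $s\mapsto\Gamma_k^g(sy)$ has $2j$ continuous derivatives (Lemma 2.6).

**Definition 2.1.** The *invariants of order $j$* of a density $g\in H^j$ are
$$I_{k,j}(g)=\int_{K_k}P^g_{k,j}(y)\,dy,\qquad P^g_{k,j}(y)=\frac1{(2j)!}\frac{d^{2j}}{ds^{2j}}\Big|_{s=0}\Gamma^g_k(sy),\qquad k\ge2 .$$
Two densities *agree to order $j$* if both lie in $H^j$ and their invariants of orders $0,\dots,j$ coincide.

The first two orders are explicit:
$$I_{k,0}(g)=|K_k|\int g^k,\qquad I_{k,1}(g)=-a_k\int g^{k-2}|\nabla g|^2,\qquad a_k>0. \tag{2}$$
Indeed, integration by parts gives
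$$2P^g_{k,1}(y)=-\sum_{i<l}\int g^{k-2}\big((y_i-y_l)\cdot\nabla g\big)^2,$$
and the invariance of $K_k$ gives (2) with $a_k=\frac1{2d}\sum_{i<l}\int_{K_k}|y_i-y_l|^2dy$.

Thus agreement to order $0$ is equality of excess mass. Compactly supported measures are determined by their moments, so agreement to order $1$ adds the condition
$$\int\psi(f)|\nabla f|^2=\int\psi(g)|\nabla g|^2\quad\text{for every Borel }\psi\ge0 .$$
This includes equality of the Fisher informations.

**Theorem 2.2.** *Let $m=\lceil d/4\rceil-1$, let $f\in H^{m+1}$ be the null density, and let $g$ be any density. The TopoTest fails to be consistent against $g$ if and only if both of the following hold:*

*(i) $g\in H^m$, and $f$ and $g$ agree to order $m$;*

*(ii) $\liminf_{r\to0}r^{-d/2}\,\omega_m(g,r)<\infty$.*

*If (i) holds and $g\in H^{m+1}$, then (ii) is automatic and $\pi_n(g)$ converges. The limit equals $\alpha$ when $4\nmid d$, and it lies in $[\alpha,1)$ when $4\mid d$.*

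Condition (ii) asks that $g$ have $d/4$ derivatives in a weak $L^2$ sense, along some sequence of scales. For smooth densities, the test detects only the excess mass when $d\le4$. It also detects the gradient integrals in (2) when $5\le d\le8$, and it gains one more order with every four dimensions.

### 2.2 Power of the one-sample test

#### Overview

For a sample from $g$ we have $\Delta_n=\|Z_n+h_n\|$, where
$$Z_n=\frac{\chi_n-\mathbb E_g\chi_n}{\sqrt n},\qquad h_n=\frac{\mathbb E_g\chi_n-\mathbb E_f\chi_n}{\sqrt n}.$$
We first show that $Z_n$ has a Gaussian limit with full support. Consequently the test detects a divergent drift $h_n$, and it cannot be consistent against a convergent one. We then analyse the drift.

#### Case $H_0$ true

Here the ECC is centred at its true mean. The results hold for any density $g$, so they will also be used under the alternative.

**Lemma 2.3.** *Let $J_1,\dots,J_p\subseteq(0,T]$ be intervals, and let*
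$$S_a=\sum_{|\sigma|\ge2}w_{a,\sigma}\mathbf 1\{\rho_\sigma\in J_a\}$$
*with deterministic weights $|w_{a,\sigma}|\le1$. For all $n\geq C$, the joint cumulant satisfies $|\kappa(S_1,\dots,S_p)|\le C_p\,n|J_1|$.*

*Proof.* Expand by multilinearity into cumulants of indicators indexed by $\sigma_1,\dots,\sigma_p$. By independence, such a cumulant vanishes unless the intersection graph of these sets is connected. Assume that it is connected, and let $v=|\sigma_1\cup\dots\cup\sigma_p|$.

The cumulant is a combination, with coefficients depending only on $p$, of the products
$$\prod_B\mathbb P(\rho_{\sigma_a}\in J_a\text{ for all }a\in B),$$
where $B$ runs over the blocks of a partition of $\{1,\dots,p\}$. Splitting blocks into independent parts, we may assume that each block is connected. Put $U_B=\bigcup_{a\in B}\sigma_a$.

The vertices of $U_B$ can be ordered so that each one after the first must lie within $2T\varepsilon$ of a specified earlier one. The factor of $B$ is therefore at most $(C/n)^{|U_B|-1}$.

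For the block containing $1$, start the ordering with $\sigma_1$, and let $k=|\sigma_1|$. By homogeneity, the set $\{y:s<\rho(0,y)\le t\}$ has volume
$$|K_k|\big(t^{d(k-1)}-s^{d(k-1)}\big)\le C^{k-1}(t-s).$$
So the factor of this block is at most $(C/n)^{|U_B|-1}|J_1|$.

Connectedness of the whole family gives $\sum_B(|U_B|-1)\ge v-1$. Each product is thus at most $(C/n)^{v-1}|J_1|$. There are at most $\binom nv2^{pv}$ families with a union of size $v$, and
$$\sum_v\binom nv2^{pv}(C/n)^{v-1}\le C_p\,n.\qquad\blacksquare$$

**Theorem 2.4.** *For every density $g$ there are continuous processes $\tilde Z_n$ such that $\|Z_n-\tilde Z_n\|\to0$ in probability and $\tilde Z_n$ converges in distribution in $C[0,T]$ to a centred Gaussian process $Z^g$. The law of $Z^g$ depends only on the excess mass of $g$. Its support is $\{z\in C[0,T]:z(0)=0\}$.*

*Proof. Tightness.* Let $\tilde Z_n$ interpolate $Z_n$ linearly on the grid of mesh $T/n$. For grid points $s<t$, Lemma 2.3 gives
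$$\mathbb E(Z_n(t)-Z_n(s))^4\le C\big((t-s)/n+(t-s)^2\big)\le C(t-s)^2 .$$
This bound extends to $\tilde Z_n$ for all $s,t$, and $\tilde Z_n(0)=0$ almost surely. By Kolmogorov's criterion, $(\tilde Z_n)$ is tight.

Let $N_i$ count the simplices with $\rho_\sigma$ in the $i$th grid interval. Lemma 2.3 gives $\mathbb EN_i^4\le C$. Hence
$$\|Z_n-\tilde Z_n\|\le2n^{-1/2}\max_{i\le n}(N_i+\mathbb EN_i)=O_{\mathbb P}(n^{-1/4}).$$

*Variances.* Let $\mu$ be a finite signed measure on $[0,T]$. Put $\phi(s)=\mu([s,T])$, with $\phi(s)=0$ for $s>T$. Define
$$\Psi(x_1,\dots,x_k)=(-1)^{k-1}\phi(\rho(x_1,\dots,x_k)),$$
$$\Psi_{p,\lambda}(x_1,\dots,x_p)=\sum_{a\ge0}\frac{\lambda^a}{a!}\int_{(\mathbb R^d)^a}\Psi(x_1,\dots,x_p,z)\,dz .$$
Then $\int\chi_n\,d\mu=\sum_\sigma\Psi(X_i/\varepsilon:i\in\sigma)$.

Its variance is a sum over pairs $\sigma,\tau$ with $|\sigma\cap\tau|=p\ge1$, $|\sigma\setminus\tau|=a$ and $|\tau\setminus\sigma|=b$. Put $v=p+a+b$. There are $n(n-1)\cdots(n-v+1)/(p!\,a!\,b!)$ such pairs. For each of them, the mixed moment is
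$$n^{1-v}\int\Psi(0,y,z)\Psi(0,y,z')\,\Gamma^g_v\big(\varepsilon(y,z,z')\big)\,dy\,dz\,dz',$$
where $y,z,z'$ consist of $p-1$, $a$ and $b$ points, and $\Gamma_1^g=1$.

The factor $\Gamma_v^g$ is at most $\|g\|_\infty^{v-1}$, and it tends to $\int g^v$ by continuity of translations. The product of the two means is at most $C^vn^{2-v-p}$ in absolute value, so it contributes in the limit only when $p=1$. All terms, divided by $n$, are dominated by the summable family $C^v/(p!\,a!\,b!)$. It follows that $\operatorname{Var}\int Z_n\,d\mu$ converges to
$$V(\mu)=\operatorname{Var}\big(\Psi_{1,g(X)}(0)\big)+\sum_{p\ge2}\frac1{p!}\int g(x)^p\int\Psi_{p,g(x)}(0,y)^2\,dy\,dx, \tag{3}$$
where $X\sim g$. This depends on $g$ only through the numbers $\int g^v$.

By Lemma 2.3, cumulants of $Z_n$ of order $p\ge3$ are $O(n^{1-p/2})$. So the finite-dimensional distributions have Gaussian limits, and the convergence follows. Bounded convergence of the covariances gives $\operatorname{Var}\int Z^gd\mu=V(\mu)$.

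*Support.* The support of a centred Gaussian measure on a separable Banach space is the common kernel of the continuous linear functionals of variance zero [11, Section 3.6]. So suppose that $V(\mu)=0$. By (3), there is $\lambda>0$ such that $\Psi_{p,\lambda}=0$ almost everywhere for all $p\ge2$.

The binomial theorem gives
$$\Psi(x_1,x_2)=\sum_{b\ge0}\frac{(-\lambda)^b}{b!}\int_{(\mathbb R^d)^b}\Psi_{2+b,\lambda}(x_1,x_2,z)\,dz .$$
The double series converges absolutely, because all integrated points lie within $2T$ of $x_1$. Hence $\phi(|x_1-x_2|/2)=0$ almost everywhere. Since $\phi$ is left-continuous, it vanishes on $(0,T]$, and $\mu$ is a multiple of $\delta_0$. Conversely, $Z^g(0)=0$. $\blacksquare$

**Corollary 2.5.** *The thresholds $q_n$ converge to a number $q\in(0,\infty)$ with $\mathbb P(\|Z^f\|>q)=\alpha$. Moreover:*

*(a) if $\|h_n\|\to\infty$, then $\pi_n(g)\to1$;*

*(b) if $h_n\to h$ uniformly along a subsequence, then along it $\pi_n(g)\to\mathbb P(\|Z^g+h\|>q)<1$.*

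*Proof.* Let $h$ be continuous with $h(0)=0$, and consider the function $u\mapsto\mathbb P(\|Z^g+h\|\le u)$. By the description of the support, it vanishes at $0$ and is strictly increasing on $[0,\infty)$. It is log-concave, because Gaussian measures are log-concave [12]. Hence it is continuous.

Taking $g=f$ and $h=0$ gives the convergence of the quantiles. Each $h_n$ is continuous and vanishes at $0$, so (a) and (b) follow from $\Delta_n=\|Z_n+h_n\|$ and Theorem 2.4. $\blacksquare$

#### Case $H_0$ false

Put $c_{n,k}=(-1)^{k-1}\binom nkn^{-k}$. Then $|c_{n,k}|\le1/k!$ and $c_{n,k}\to(-1)^{k-1}/k!$. A change of variables in the probability that $k$ points span a simplex gives
$$h_n(t)=\varepsilon^{-d/2}\sum_{k\ge2}c_{n,k}\int_{tK_k}(\Gamma^g_k-\Gamma^f_k)(\varepsilon y)\,dy. \tag{4}$$
Since $K_k=-K_k$, only the even part of $\Gamma_k^g$ matters. For $g\in H^j$ define its Taylor remainder
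$$R^g_{k,j}(y)=\tfrac12\big(\Gamma^g_k(y)+\Gamma^g_k(-y)\big)-\sum_{i=0}^jP^g_{k,i}(y).$$

**Lemma 2.6.** *Let $j\geq0$ and $g\in L^\infty\cap H^j$. Then $s\mapsto\Gamma^g_k(sy)$ has $2j$ continuous derivatives. For $i\le j$, the function $P^g_{k,i}$ is a homogeneous polynomial of degree $2i$, and $|I_{k,i}(g)|\le C^k\|g\|_{H^j}^2$. For all $r>0$,*
$$|R^g_{k,j}(ry)|\le C^k\omega_j(g,r)\qquad(k\ge2,\ y\in K_k), \tag{5}$$
$$(-1)^{j+1}\int_{K_2}R^g_{2,j}(ry)\,dy\ge c\,\omega_j(g,r). \tag{6}$$
*The constants depend only on $d$, $j$ and $\|g\|_\infty$.*

*Proof. Step 1: product estimates.* For $j\ge1$ and $|\beta|\le j$, the Gagliardo–Nirenberg inequality [13] states that
$$\|\partial^\beta u\|_p\le C\|u\|_\infty^{1-2/p}\|\nabla^ju\|_2^{2/p},\qquad p=2j/|\beta| .$$
Interpolate this with $\|\partial^\beta u\|_2\le\|u\|_{H^j}$. The same bound then holds for all $2\le p\le2j/|\beta|$, with $\|u\|_{H^j}$ in place of $\|\nabla^ju\|_2$. When $\beta=0$ the range is $2\le p\le\infty$, and this also covers $j=0$.

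Suppose that $\|u_i\|_\infty\le C$ and $|\beta_i|\le j$ for $i=1,\dots,k$. Put $\Pi=\prod_i\partial^{\beta_i}u_i$. Hölder's inequality gives three estimates, the first two for $j\ge1$.

- (P1) If $\sum|\beta_i|=j$ and all $\|\nabla^ju_i\|_2\le W$, then $\|\Pi\|_2\le C^kW$.
- (P2) If $\sum|\beta_i|=2j$ and all $\|\nabla^ju_i\|_2\le W$, then $\|\Pi\|_1\le C^kW^2$.
- (P3) If $k\ge2$, $\sum|\beta_i|\le2j$ and all $\|u_i\|_{H^j}\le W$, then $\|\Pi\|_1\le C^kW^2$.

For (P3), choose exponents $2\le p_i\le 2j/|\beta_i|$ with $\sum1/p_i=1$. This is possible because $\sum|\beta_i|\le2j$ and $k\geq 2$.

*Step 2: derivatives.* Let $k\geq2$ and $u_1,\dots,u_k\in L^\infty\cap H^j$, and put
$$\Phi(s)=\int\prod_iu_i(x+sy_i)\,dx .$$
We claim that $\Phi$ has $2j$ continuous derivatives. We also claim that, for $a\le2j$, the derivative $\Phi^{(a)}(s)$ is a sum of at most $C^k$ terms
$$\pm\,y^\gamma\int\prod_i(\partial^{\beta_i}u_i)(x+sy_i)\,dx,\qquad|\gamma|=\sum_i|\beta_i|=a,\quad\max_i|\beta_i|\le j, \tag{7}$$
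where $y^\gamma$ is a monomial in the coordinates of $y$.

If the $u_i$ lie in all Sobolev spaces, differentiate under the integral. Whenever a factor carries more than $j$ derivatives, integrate by parts until it carries exactly $j$. The other factors then carry at most $j$ in total.

In general, mollify the $u_i$ and use the exponents from (P3). Factors with $p_i<\infty$ converge in $L^{p_i}$, and factors with $p_i=\infty$ converge boundedly in measure. So the terms (7) converge, with bounds uniform in $s$. The same argument, applied to translations, shows that they are continuous in $s$. This proves the claim. Together with (P3), it gives the assertions about $P^g_{k,i}$ and $I_{k,i}(g)$.

*Step 3: proof of (5).* Replacing $g$ by $g(r\,\cdot)$ preserves $\|g\|_\infty$ and reduces (5) to the case $r=1$. Put $W^2=\omega_j(g,1)$.

Write $g=g_L+g_H$, where $\hat g_L$ is $\hat g$ times a fixed smooth even cutoff that equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Then $\hat g_H$ vanishes on the unit ball, and
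$$\|\partial^\beta g_L\|_\infty\le C_\beta,\quad\|\nabla^{j+1}\partial^\beta g_L\|_2\le C_\beta W,\quad\|g_H\|_\infty\le C,\quad\|g_H\|_{H^j}\le CW .$$
By multilinearity, $R^g_{k,j}(y)$ is a sum of $2^k$ expressions
$$\tfrac12\big(\Phi(1)+\Phi(-1)\big)-\sum_{i\le j}\frac{\Phi^{(2i)}(0)}{(2i)!}, \tag{8}$$
in which each factor of $\Phi$ is $g_L$ or $g_H$. We bound each of them by $C^kW^2$.

Suppose first that all factors are $g_L$. By Taylor's theorem, (8) is at most $\sup_s|\Phi^{(2j+2)}(s)|$ in absolute value. Step 2 and (P2), both with $j+1$ in place of $j$, give the bound.

In the remaining cases it suffices to bound every term (7) with $a\le2j$ by $C^kW^2$.

If at least two factors are $g_H$, estimate the derivatives of $g_L$ in the supremum norm and apply (P3) to the other factors.

If exactly one factor is $g_H$, the integral in (7) is, after a translation, of the form $\int(\partial^\beta g_H)Q$. Here $Q$ is a product of $k-1$ translated derivatives of $g_L$ of order at most $j$. Since $\hat g_H$ vanishes on the unit ball, Plancherel's theorem gives
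$$\Big|\int(\partial^\beta g_H)\,Q\Big|\le C\|\partial^\beta g_H\|_2\,\|\nabla^{j+1}Q\|_2 .$$
The first norm is at most $CW$. The second is at most $C^kW$, by the Leibniz rule and (P1) with $j+1$ in place of $j$. This proves (5).

*Step 4: proof of (6).* We have $\Gamma^g_2(y)=\int|\hat g(\xi)|^2\cos(\xi\cdot y)\,d\xi$. Hence
$$(-1)^{j+1}R^g_{2,j}(ry)=\int|\hat g(\xi)|^2e_j(r\xi\cdot y)\,d\xi,\qquad e_j(s)=(-1)^{j+1}\Big(\cos s-\sum_{i\le j}\frac{(-1)^is^{2i}}{(2i)!}\Big).$$
Here $e_0=1-\cos$. For $j\ge1$ we have $e_j''=e_{j-1}$ and $e_j(0)=e_j'(0)=0$. So every $e_j$ is positive almost everywhere.

The set $K_2$ is the ball of radius $2$. Therefore $\int_{K_2}e_j(\xi\cdot y)\,dy$ is radial, continuous, and positive for $\xi\ne0$. It is asymptotic to a positive multiple of $|\xi|^{2j+2}$ at zero and of $|\xi|^{2j}$ at infinity; for $j=0$ the latter is the Riemann–Lebesgue lemma. It is thus at least $c\min\{|\xi|^{2j},|\xi|^{2j+2}\}$, which gives (6). $\blacksquare$

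**Lemma 2.7.** *Let $f,g\in H^j$ be densities whose invariants of all orders below $j$ coincide.*

*(a) Uniformly on $[0,T]$,*
$$\varepsilon^{d/2-2j}h_n(t)\to D_j(t):=\sum_{k\ge2}\frac{(-1)^{k-1}}{k!}\big(I_{k,j}(g)-I_{k,j}(f)\big)\,t^{d(k-1)+2j}.$$

*Suppose in addition that $f$ and $g$ agree to order $j$. Then:*

*(b) the supremum norm and the Lipschitz constant of $h_n$ are at most $C\varepsilon^{-d/2}\big(\omega_j(f,\varepsilon)+\omega_j(g,\varepsilon)\big)$;*

*(c) there is $t_0\in(0,T]$ such that, for all $n\ge2$,*
$$\omega_j(g,t_0\varepsilon)\le C\big(\varepsilon^{d/2}\|h_n\|+\omega_j(f,t_0\varepsilon)\big).$$

*Proof.* Insert the Taylor expansions into (4). The orders below $j$ cancel, which leaves
$$\varepsilon^{d/2}h_n(t)=\varepsilon^{2j}\sum_{k\ge2}c_{n,k}\big(I_{k,j}(g)-I_{k,j}(f)\big)t^{d(k-1)+2j}+\sum_{k\ge2}c_{n,k}\int_{tK_k}(R^g_{k,j}-R^f_{k,j})(\varepsilon y)\,dy. \tag{9}$$
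By (5) and (1), the second sum is $o(\varepsilon^{2j})$ uniformly in $t$. Dominated convergence in the first sum gives (a).

In (b) and (c) the first sum vanishes. By (5), the $k$th integrand is bounded on $TK_k$ by $C^k(\omega_j(f,\varepsilon)+\omega_j(g,\varepsilon))$. For $s<t\le T$ we have $sK_k\subseteq tK_k$ and $|tK_k\setminus sK_k|\le C^k(t-s)$. Since $h_n(0)=0$, this proves (b).

For (c), let $t\le\min\{1,T\}$. Apply (6) to the term with $k=2$ that involves $g$, noting that $|c_{n,2}|\ge1/4$. Apply (5) to all other terms. We obtain
$$\varepsilon^{d/2}|h_n(t)|\ge(ct^d-Ct^{2d})\,\omega_j(g,t\varepsilon)-C\omega_j(f,t\varepsilon).$$
Choose $t=t_0$ so small that the bracket is positive. $\blacksquare$

The next statement shows that an undetected alternative inherits the regularity of the null, one derivative at a time.

**Proposition 2.8.** *Let $0\le j<d/4$ and $f\in H^j$, and let $g$ be any density. If $\|h_n\|$ is bounded along a subsequence, then $g\in H^j$, and $f$ and $g$ agree to order $j$.*

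*Proof.* Work along the subsequence and use induction on $i\le j$. Suppose that $g\in H^i$ and that the invariants of orders below $i$ coincide. This holds for $i=0$, since a bounded density lies in $L^2$.

As $2i<d/2$, Lemma 2.7(a) gives $D_i=0$ on $[0,T]$. All coefficients of this power series therefore vanish, so $f$ and $g$ agree to order $i$.

If $i<j$, then $f\in H^{i+1}$ and $2i+2<d/2$. Lemma 2.7(c) and (1) give $\omega_i(g,t_0\varepsilon)=O(\varepsilon^{2i+2})$. By (1) again, $g\in H^{i+1}$, and the induction continues. $\blacksquare$

*Proof of Theorem 2.2.* We have $2m<d/2\le2m+2$. In particular, (1) gives $\omega_m(f,r)=O(r^{d/2})$ as $r\to0$.

Suppose the test is not consistent against $g$. By Corollary 2.5(a), $\|h_n\|$ is bounded along a subsequence. Proposition 2.8 gives (i). Lemma 2.7(c) with $j=m$ gives $\omega_m(g,t_0\varepsilon)=O(\varepsilon^{d/2})$ along the subsequence, which implies (ii).

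Conversely, assume (i) and (ii). Choose $r_l\to0$ with $\omega_m(g,r_l)\le Cr_l^{d/2}$, and take $n=\lceil r_l^{-d}\rceil$. Then $\varepsilon\le r_l$ and $\varepsilon/r_l\to1$. By Lemma 2.7(b), these $h_n$ are uniformly bounded and uniformly Lipschitz. A further subsequence converges uniformly, and Corollary 2.5(b) shows that the test is not consistent.

Finally, assume (i) and $g\in H^{m+1}$. Then (ii) follows from (1). Lemma 2.7(a) with $j=m+1$ gives
$$h_n=\varepsilon^{2m+2-d/2}\big(D_{m+1}+o(1)\big).$$
So $h_n\to0$ if $4\nmid d$, and $h_n\to D_{m+1}$ if $4\mid d$. The excess masses agree, so $Z^g$ has the law of $Z^f$. By Corollary 2.5(b), the limiting power is $\alpha$ in the first case and $\mathbb P(\|Z^f+D_{m+1}\|>q)<1$ in the second. The latter is at least $\alpha$ by Anderson's inequality [11, Section 2.8], which says that shifting a symmetric convex set cannot increase its centred Gaussian measure. $\blacksquare$

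*Remark.* Whenever consistency is asserted in this paper, the proof shows that $\|h_n\|\to\infty$. It therefore persists if, as in [1], the null mean and the threshold are estimated from a fixed number of simulated samples. The statistic then changes by $O_{\mathbb P}(1)$, and the threshold is $O_{\mathbb P}(1)$.

### 2.3 Two-sample test

Let $\mathbf X\sim f$ and $\mathbf Y\sim g$ be independent samples, each of size $n$, and put $S=\|\chi_n(\mathbf X)-\chi_n(\mathbf Y)\|$. The permutation test of [1] recomputes this distance for random splits of the pooled sample into two halves. Its $p$-value is the fraction of splits whose distance exceeds $S$.

**Proposition 2.9.** *If $\|h_n\|\to\infty$, then the permutation $p$-value tends to $0$ in probability.*

*Proof.* By Theorem 2.4, $S/\sqrt n\to\infty$ in probability. Following an idea of Chung and Romano [14], we compare one half of a random split with an i.i.d. sample from $(f+g)/2$.

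The number $l$ of points coming from $f$ is hypergeometric in the first case and binomial in the second. Given $l$, the two laws agree. The ratio of the probabilities of $l$ is $2^n\binom nl/\binom{2n}n$, which is bounded by Stirling's formula.

By Theorem 2.4 for the mixture, the ECC of each half is therefore within $O_{\mathbb P}(\sqrt n)$ of the same deterministic curve. The distance for a random split is thus $O_{\mathbb P}(\sqrt n)$, and the expected $p$-value tends to $0$. $\blacksquare$

All our consistency statements therefore carry over to the two-sample test with equal sample sizes.

## 3 Properties for Standard Null Distributions

### 3.1 Spherically symmetric distributions

We use the equality case of the Pólya–Szegő inequality. It is due to Brothers and Ziemer [15], and the following form is contained in [16, Theorem 1 and the comments after it]. Let $u\ge0$ lie in $H^1$, and let $u^*$ be its symmetric decreasing rearrangement. If $\|\nabla u\|_2=\|\nabla u^*\|_2$, and $\nabla u^*\ne0$ almost everywhere on $\{0<u^*<\|u\|_\infty\}$, then $u$ is a translate of $u^*$.

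**Theorem 3.1.** *Let $f\in H^1$ be a radially symmetric, radially nonincreasing density with $\nabla f\ne0$ almost everywhere on $\{0<f<\|f\|_\infty\}$. The TopoTest with null $f$ is consistent against every density that is not a translate of $f$ if and only if $d\ge5$.*

The hypotheses hold for $\mathcal N(0,\sigma^2I_d)$ and for the spherical Student distributions.

*Proof.* Let $d\ge5$, and suppose the test is not consistent against $g$. By Corollary 2.5(a) and Proposition 2.8 with $j=1$, the densities agree to order $1$. Order $0$ gives $g^*=f$. Order $1$ with $k=2$ gives $\|\nabla g\|_2=\|\nabla f\|_2$, by (2). Hence $g$ is a translate of $f$.

Let $d\le4$, so that $m=0$. Define
$$g(x)=\begin{cases}f(2x_1,x_2,\dots,x_d),&x_1\ge0,\\ f(2x_1/3,x_2,\dots,x_d),&x_1<0.\end{cases}$$
The two halves of each superlevel set are stretched by the factors $1/2$ and $3/2$. So $g$ is a density with the same excess mass as $f$, and it lies in $H^1$. Its superlevel sets have finite volume, and $\|\partial_1g\|_2^2=\frac43\|\partial_1f\|_2^2>\|\partial_1f\|_2^2$, so $g$ is not a translate of $f$. By Theorem 2.2, the test is not consistent against $g$. $\blacksquare$

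The restrictions on the dimension and on the alternative can both be removed by adding noise to the data.

**Corollary 3.2.** *Let $X_1,X_2,\dots$ be i.i.d. from an arbitrary Borel probability measure $G$ on $\mathbb R^d$, and let $d'=\max\{d,5\}$. Take independent $W_i\sim\mathcal N(0,I_d)$ and $W_i'\sim\mathcal N(0,I_{d'-d})$, independent of the data. Apply the TopoTest with null $\mathcal N(0,2I_{d'})$ to the points $(X_i+W_i,\sqrt2\,W_i')$. Its power tends to one unless $G$ is a translate of $\mathcal N(0,I_d)$.*

*Proof.* The new points have a bounded density. Comparing characteristic functions shows that their law is a translate of $\mathcal N(0,2I_{d'})$ only if $G$ is a translate of $\mathcal N(0,I_d)$. Now apply Theorem 3.1. $\blacksquare$

*Example.* In the plane, take the null $\mathcal N(0,I_2)$ and the alternative $\mathcal N(0,\Sigma)$ with $\det\Sigma=1$ and $\Sigma\ne I_2$. By Theorem 2.2, the power tends to $\alpha$. Now append three independent standard normal coordinates to each observation and test against $\mathcal N(0,I_5)$. The new coordinates carry no information, yet by Theorem 3.1 the power tends to one.

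### 3.2 Uniform distributions

A uniform density is not in $H^1$, and its boundary becomes visible in lower dimension. We use the covariogram formula [17]: for every measurable set $E$ of finite volume,
$$\lim_{r\to0}\frac1r\int_{|y|\le2}|E\,\triangle\,(E+ry)|\,dy=\gamma_d\operatorname{Per}(E)\in[0,\infty]. \tag{10}$$
Here $\operatorname{Per}$ is the distributional perimeter and $\gamma_d>0$ depends only on $d$.

**Theorem 3.3.** *Let $f$ be uniform on a set $E_0$ of finite volume and finite perimeter.*

*(a) Let $d\ge3$. If the TopoTest is not consistent against a density $g$, then $g$ is uniform on a set with the same volume and the same perimeter as $E_0$.*

*(b) Let $d\le2$. The test is not consistent against the uniform density on any set of finite perimeter and volume $|E_0|$.*

*In particular, if $E_0$ is a ball, the test is consistent against every density that is not a translate of $f$ if and only if $d\ge3$.*

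*Proof.* For any density $g$ put
$$A_g(r)=-\int_{K_2}R^g_{2,0}(ry)\,dy=\frac12\int_{K_2}\|g(\cdot+ry)-g\|_2^2\,dy .$$
By (5) and (6), $A_g(r)$ is comparable to $\omega_0(g,r)$. If $g$ is uniform on a set $E$ with $|E|=|E_0|$, then (10) gives
$$A_g(r)/r\to b\operatorname{Per}(E),\qquad b=\frac{\gamma_d}{2|E_0|^2}.$$

In case (b), Lemma 2.7(b) with $j=0$ bounds the norm and the Lipschitz constant of $h_n$ by $C\varepsilon^{1-d/2}\le C$. A subsequence of $(h_n)$ converges uniformly, and Corollary 2.5(b) applies.

In case (a), $\|h_n\|$ is bounded along a subsequence, to which we pass. By Proposition 2.8 with $j=0$, the density $g$ has the excess mass of $f$. So it is uniform on a set $E$ with $|E|=|E_0|$. Lemma 2.7(c) gives $\omega_0(g,t_0\varepsilon)=O(\varepsilon)$, and hence $\operatorname{Per}(E)<\infty$.

Now take $j=0$ and $0<t\le\min\{1,T\}$ in (9). Separating the term $k=2$ and applying (5) to the others gives
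$$\varepsilon^{d/2}h_n(t)=|c_{n,2}|\,t^d\big(A_g(t\varepsilon)-A_f(t\varepsilon)\big)+O(t^{2d+1}\varepsilon).$$
Divide by $\varepsilon$ and let $n\to\infty$. Since $d\ge3$, the left side tends to zero, and so
$$\tfrac b2\,t^{d+1}\,|\operatorname{Per}(E)-\operatorname{Per}(E_0)|\le Ct^{2d+1}.$$
Letting $t\to0$ shows that the perimeters are equal.

The last assertion follows from (a), (b) and the equality case of the isoperimetric inequality. $\blacksquare$

### 3.3 Normal against normal

**Theorem 3.4.** *Let the null be $\mathcal N(\mu_0,A_0^{-1})$ and the alternative $\mathcal N(\mu_1,A_1^{-1})$, where $A_0$ and $A_1$ are positive definite. The TopoTest fails to be consistent if and only if*
$$\det A_0=\det A_1\qquad\text{and}\qquad\operatorname{tr}A_0^j=\operatorname{tr}A_1^j\quad\text{for all }1\le j<d/4 .$$

*Proof.* Let $g$ be the density of $\mathcal N(\mu,A^{-1})$, and put $\bar y=\frac1k\sum_iy_i$. Completing the square gives
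$$\Gamma^g_k(y)=k^{-d/2}\Big(\det\frac A{2\pi}\Big)^{(k-1)/2}\exp\Big(-\frac12\sum_{i=1}^k(y_i-\bar y)^{\!\top}A(y_i-\bar y)\Big).$$
Agreement to order $0$ is therefore equality of determinants.

By the invariance of $K_k$, the number $I_{k,j}(g)$ is $(\det A)^{(k-1)/2}$ times a symmetric polynomial of degree $j$ in the eigenvalues of $A$. Such a polynomial is a function of $\operatorname{tr}A,\dots,\operatorname{tr}A^j$. So the stated conditions imply agreement to order $m$.

Conversely, for $k=2$ the polynomial is a nonzero multiple of $\mathbb E(W^{\top}AW)^j$, where $W\sim\mathcal N(0,I_d)$. The $j$th cumulant of $W^\top AW$ is $2^{j-1}(j-1)!\operatorname{tr}A^j$. So agreement to order $m$ forces equality of the first $m$ traces. Now apply Theorem 2.2. $\blacksquare$

*Remark.* Let $d\ge2$, and suppose that $A_0$ has distinct eigenvalues. The conditions of Theorem 3.4 impose $\lceil d/4\rceil<d$ constraints on the eigenvalues, and these are independent by the Vandermonde determinant. So there is a continuum of undetected normal alternatives that are not isometric to the null.

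These alternatives already differ from the null in the law of $|X_1-X_2|$, and hence in the expected ECC for $n=2$. The consistency claim of [1, Theorem 2.4] must therefore be read with Euler equivalence understood in the large-sample limit. It does not extend to all alternatives that are inequivalent at some finite sample size.

## 4 Discussion

A difference in excess mass is sufficient for the TopoTest to reject eventually, but it is not necessary. For a smooth null, Theorem 2.2 lists everything else that the test detects. The list grows with the dimension, because the corrections to the mean curve grow relative to its fluctuations. Theorem 2.4 also shows that the truncations and rescalings proposed in [1, Section 2.5] for unbounded supports are not needed for the asymptotic theory.

The proofs use only a few properties of $\rho$. It is continuous, symmetric, isometry invariant and homogeneous of degree one. It is at least half the diameter, with equality for two points. All results therefore hold for Vietoris–Rips complexes as well, with $K_k$ modified accordingly.

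The results are asymptotic, and they concern fixed alternatives and a finite range $[0,T]$. Convergence can be slow. By Lemma 2.7(a), a smooth alternative that first differs from the null at order $j$ has a drift of size $n^{1/2-2j/d}$, which is only $n^{1/10}$ for $j=1$ and $d=5$. Unbounded and singular alternatives are covered only after smoothing, as in Corollary 3.2. We do not know whether, in high dimensions, some smooth densities without spherical symmetry are also determined up to isometry by their invariants of order less than $d/4$.
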